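\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{algorithm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Convergence Proof for Relaxed Continuous-Time Actor-Critic with Bounded Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Duan \emph{et al.} for the Relaxed Continuous-Time Actor-Critic (RCTAC) algorithm: for nonlinear, possibly non-affine dynamics and an arbitrary initial policy, the critic and the actor converge uniformly to the optimal value function and policy. The critics decrease, so all limit points of the weights share one value function. At such a point neither update can lower its loss, and this gives the Hamilton-Jacobi-Bellman equation. We keep the original idealizations of exact representation and globally successful optimization. We also state three conditions that the original leaves implicit: bounded weights, an invariant domain, and a unique optimal input. A scalar example shows that, without compactness, the termination tests and arbitrarily accurate optimization do not force the policies to converge to the optimum.
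\end{abstract}

\section{Introduction}

Policy Iteration (PI) approaches the Hamilton-Jacobi-Bellman (HJB) equation of a Continuous-Time (CT) control problem by evaluating a policy and improving it in turn. The classical analysis shows that the resulting value functions decrease \cite{leake,saridis,abukhalaf}. Identifying their limit is harder, because the HJB equation involves the gradient of the value function, and monotone convergence does not control gradients.

For exact PI on input-affine systems, Kundu and Kunisch identify the limit by assuming that it is continuously differentiable and that the gradients are equicontinuous \cite[Prop.~2]{kundu}. Meng \emph{et al.} study the question through viscosity solutions \cite{meng}. Lee and Sutton analyze exact PI for general dynamics \cite{leesutton}, and Jiang and Jiang relax policy evaluation to an inequality \cite{jiang}. The need to keep trajectories inside the computational domain is examined in \cite{leepark,ehring}.

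The RCTAC algorithm of Duan \emph{et al.} \cite{duan} starts from any policy and replaces both halves of PI by truncated gradient loops. Their Theorem~1 asserts uniform convergence to the optimum, and we know of no proof other than theirs. That proof invokes Lyapunov's theorem, Dini's theorem and a uniqueness result for the HJB equation. It also makes two passages to the limit:
\begin{itemize}
\item \textit{P1: From Values to Hamiltonians.} Uniformly small increments of the critic are taken to give uniformly small increments of the Hamiltonian.
\item \textit{P2: From Values to Policies.} Convergence of the critics is taken to give convergence of the trajectories, and then of the policies.
\end{itemize}
Both need more than uniform convergence of the critics.

In this paper we argue at limit points of the weights, which makes these three tools and both passages unnecessary. The contributions are as follows.
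\begin{enumerate}
\item We derive the full conclusion of \cite[Thm.~1]{duan}, for non-affine and saturated inputs and with the relaxed termination tests, from one integral identity and one descent inequality. No trajectories or derivatives are estimated along the iteration.
\item We make the hypotheses explicit. Assumptions~\ref{as.rep} and~\ref{as.opt} are precise forms of the idealizations in \cite{duan}. Three further conditions are absent from its theorem statement, although its argument uses limit weights $\omega^\infty,\theta^\infty$, integrates along trajectories taken to stay in the domain, and treats the optimal input as unique. Correspondingly, we assume bounded weights, invariance and uniqueness. We make no claim for unbounded weights.
\item We show by a scalar example that P2 can fail without compactness.
\end{enumerate}

The ingredients are known. The integral identity is classical \cite{leake,saridis}. The monotonicity of the critics, and the passage from averaged to pointwise minimization, follow \cite{duan}. The descent argument is the one behind Zangwill's convergence theorem \cite{zangwill}. What we add is that applying it once to the critic and once to the actor finishes the proof.

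\textbf{Organization:} Section~\ref{sec.math} fixes the notation. Section~\ref{sec.rctac} states the algorithm and proves the theorem. Section~\ref{sec.result} contains two examples, and Section~\ref{sec.conclu} concludes.

\section{Mathematical Preliminaries}
\label{sec.math}

\subsection{HJB Equation}

Let $\Omega\subset\mathbb{R}^n$ be compact and equal to the closure of its interior. Let $U\subset\mathbb{R}^m$ be the input set, bounded or not. Both sets contain the origin. The system is
\begin{equation}
\dot x=f(x,u),
\end{equation}
with running cost $l(x,u)$. The functions $f$ and $l$ are continuous on $\Omega\times U$, with $l(0,0)=0$ and $l>0$ elsewhere.

A \emph{policy} is a continuous map $\pi:\Omega\to U$. It \emph{keeps $\Omega$ invariant} if the closed-loop trajectories starting in $\Omega$ exist and stay in $\Omega$ for all $t\ge0$. Its cost is then
\begin{equation}
V^\pi(x)=\int_0^\infty l\big(x(t),\pi(x(t))\big)\,{\rm d}t,\qquad x(0)=x.
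\end{equation}
If several trajectories start at $x$, the arguments below apply to each of them.

\begin{definition}
(Admissible Policy). A policy $\pi$ is admissible, written $\pi\in\Psi(\Omega)$, if it keeps $\Omega$ invariant, $\pi(0)=0$, and the origin is stable and attracts every trajectory in $\Omega$.
\end{definition}

The optimal value function is $V^\star=\inf_{\pi\in\Psi(\Omega)}V^\pi$. The Hamiltonian is $H(x,u,p)=l(x,u)+p^\top f(x,u)$, and the HJB equation is $\min_{u\in U}H(x,u,\nabla V(x))=0$. A policy is \emph{greedy} for $V$ if it minimizes $H(x,\cdot,\nabla V(x))$ over $U$ at every $x\in\Omega$. As in \cite{duan}, the optimal policy is
\begin{equation}
\label{eq.pistar}
\pi^\star(x)=\arg\min_{u\in U}H(x,u,\nabla V^\star(x)),
\end{equation}
which presupposes that the minimizer is unique.

\subsection{Value Function and Policy Approximation}

The critic $V_\omega$ and the actor $\pi_\theta:\Omega\to U$ are networks with weight vectors $\omega$ and $\theta$. The quantities $V_\omega(x)$, $\nabla V_\omega(x)$ and $\pi_\theta(x)$ are jointly continuous in the state and the weights. In \cite{duan} the critic has no biases, its activations vanish at zero, and its output activation is nonnegative. We use only the consequence
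\begin{equation}
\label{eq.sign}
V_\omega(0)=0,\qquad V_\omega\ge0.
\end{equation}
Relations between functions are meant pointwise on $\Omega$.

Write $H_{\omega,\theta}(x)=H(x,\pi_\theta(x),\nabla V_\omega(x))$. The critic and actor losses are the continuous functions
\begin{equation}
L_c(\omega,\theta)=\mathbb{E}\big[H_{\omega,\theta}^2\big],\qquad
L_a(\omega,\theta)=\mathbb{E}\big[H_{\omega,\theta}\big],
\end{equation}
where $x$ is drawn from a fixed positive density on $\Omega$.

\section{Relaxed Continuous-Time Actor-Critic}
\label{sec.rctac}

\subsection{Description of the RCTAC Algorithm}

RCTAC acts on $z=(\omega,\theta)$ by three updates:
\begin{align}
z&\leftarrow z-\alpha\nabla_zL_c(z),\label{eq.warm}\\
\omega&\leftarrow\omega-\alpha_\omega\nabla_\omega L_c(z),\label{eq.critic}\\
\theta&\leftarrow\theta-\alpha_\theta\nabla_\theta L_a(z).\label{eq.actor}
\end{align}

\begin{algorithm}[!htb]
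\caption{RCTAC \cite[Algorithm 3]{duan}}
\label{alg}
Start from arbitrary weights $(\omega^0,\theta^0)$.

\emph{Phase 1 (warm-up).} Apply \eqref{eq.warm} until $H_{\omega,\theta}\le0$. Call the result $(\omega^{N},\theta^{N})$.

\emph{Phase 2.} For $i=N,N+1,\dots$:
\begin{enumerate}
\item From $(\omega^i,\theta^i)$, apply \eqref{eq.critic} one or more times, until the result $\omega^{i+1}$ satisfies
\begin{equation}
\label{eq.testc}
H_{\omega^i,\theta^i}\le H_{\omega^{i+1},\theta^i}\le0.
\end{equation}
\item From $(\omega^{i+1},\theta^i)$, apply \eqref{eq.actor} one or more times, until the result $\theta^{i+1}$ satisfies
\begin{equation}
\label{eq.testa}
H_{\omega^{i+1},\theta^{i+1}}\le0.
\end{equation}
\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg} is the version analyzed in the proof in \cite{duan}. It differs from the printed pseudocode in two respects. The outer stopping tolerance is omitted, so that $i\to\infty$ makes sense. Also, the warm-up ends once $\max H_{\omega,\theta}\le0$. The printed test asks for strict inequality, which is impossible when the origin is interior to $\Omega$, since \eqref{eq.sign} then gives $\nabla V_\omega(0)=0$.

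\subsection{Convergence and Optimality Analysis}

The analysis in \cite{duan} takes value functions to be smooth and disregards approximation errors. It uses this in the following form.

\begin{assumption}
\label{as.rep}
(Exact Representation). Some $\pi_\theta$ is admissible with finite cost, and for each such $\theta$ the Lyapunov equation $H_{\omega,\theta}=0$ has a solution $\omega$. For each $\omega$, some $\pi_\theta$ is greedy for $V_\omega$.
\end{assumption}

It also supposes that the learning rates are suitable and that the optimizer finds global minima in finite time. Below, $T$ is any of the three updates, viewed as a map of $z$, and $L$ is its loss. A \emph{minimizer} is a global minimizer of $L$ over the weights that $T$ changes.

\begin{assumption}
\label{as.opt}
(Global Optimization).
\begin{enumerate}
\item[(i)] At each $z$ to which the run applies $T$, and at limits of such points, $T$ is continuous and $L(Tz)\le L(z)$, with equality only if $z$ is a minimizer.
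\item[(ii)] The warm-up and each inner loop reach a minimizer after finitely many updates, unless their test stops them first.
\end{enumerate}
\end{assumption}

To see how (i) arises, recall that a small gradient step on a smooth loss lowers the loss unless the gradient vanishes. Where the gradient vanishes the method never moves, so it can find a minimizer only by being at one already. Part (ii) serves only to end the loops.

The last assumption takes the place of the limit weights and the tacit invariance in \cite{duan}.

\begin{assumption}
\label{as.bdd}
(Boundedness and Invariance). The pairs $(\omega^i,\theta^i)$, $i\ge N$, lie in a compact set $K$, and $\pi_\theta$ keeps $\Omega$ invariant for every $(\omega,\theta)\in K$.
\end{assumption}

We need two lemmas. The first contains all the control theory in the proof, and the second contains the descent argument.

\begin{lemma}
\label{lem.id}
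Let $V\in C^1(\Omega)$ satisfy $V(0)=0$ and $V\ge0$. Let $\pi$ keep $\Omega$ invariant, and put $h(x)=H(x,\pi(x),\nabla V(x))$.
\begin{enumerate}
\item[(a)] If $h\le0$, then $\pi$ is admissible with finite cost.
\item[(b)] If $\pi$ is admissible, then along its trajectory from $x$,
\[
V^\pi(x)=V(x)+\int_0^\infty h(x(t))\,{\rm d}t,
\]
where the improper integral may equal $+\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the chain rule,
\[
\int_0^\tau l\,{\rm d}t=V(x)-V(x(\tau))+\int_0^\tau h\,{\rm d}t .
\]
Letting $\tau\to\infty$ proves (b). In case (a), the identity bounds the total cost by $V(x)$. Taking $x=0$ gives $\pi(0)=0$. Now fix $r>0$. The speed is bounded on $\Omega$, and $l(x,\pi(x))$ has a positive lower bound on $\{x\in\Omega:|x|\ge r/2\}$. Hence there is $\kappa>0$ such that $|x(t)|\ge r$ forces a cost of at least $\kappa$ after time $t$. That remaining cost tends to zero, which gives attraction. It is also at most $V(x(0))$, which is below $\kappa$ for small $x(0)$, and this gives stability.
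\end{proof}

\begin{lemma}
\label{lem.desc}
Let Assumption~\ref{as.opt}(i) hold. Consider inner loops with the same update $T$, running from $z_k$ to $z_k'$, where $z_k\to z$ and $z_k'\to z'$. If $L(z')=L(z)$, then $z$ is a minimizer.
\end{lemma}

\begin{proof}
Each loop makes at least one update and no update raises $L$, so $L(z_k')\le L(Tz_k)$. In the limit, $L(z)=L(z')\le L(Tz)$. Thus equality holds in Assumption~\ref{as.opt}(i).
\end{proof}

\begin{theorem}
\label{thm}
Let the critic satisfy \eqref{eq.sign}, and run Algorithm~\ref{alg} from arbitrary initial weights under Assumptions~\ref{as.rep}--\ref{as.bdd}. Then the warm-up and all inner loops end, $\pi_{\theta^i}\in\Psi(\Omega)$ for $i\ge N$, and $V_{\omega^i}\to V^\star$ uniformly on $\Omega$. If the minimizer in \eqref{eq.pistar} is unique, then also $\pi_{\theta^i}\to\pi^\star$ uniformly on $\Omega$.
\end{theorem}

\begin{proof}
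A continuous nonnegative function with mean zero vanishes on $\Omega$. Assumption~\ref{as.rep} therefore yields two facts.
\begin{enumerate}
\item[(C)] If $(\omega,\theta)$ minimizes $L_c$ over both weights, or over $\omega$ with $\pi_\theta$ admissible of finite cost, then $H_{\omega,\theta}=0$.
\item[(A)] If $\theta$ minimizes $L_a(\omega,\cdot)$, then $\pi_\theta$ is greedy for $V_\omega$.
\end{enumerate}

\emph{Step 1: The critics decrease.} By Assumption~\ref{as.opt}(ii) and (C), the warm-up ends. Suppose that $H_{\omega^i,\theta^i}\le0$ for some $i\ge N$. By Lemma~\ref{lem.id}(a), $\pi_{\theta^i}$ is admissible with finite cost. Minimizers pass \eqref{eq.testc} by (C) and then \eqref{eq.testa} by (A), so both loops end and the induction continues. Apply Lemma~\ref{lem.id}(b) to $\pi_{\theta^i}$ with two successive critics and subtract:
\[
V_{\omega^i}(x)-V_{\omega^{i+1}}(x)
=\int_0^\infty\!\big(H_{\omega^{i+1},\theta^i}-H_{\omega^i,\theta^i}\big)\,{\rm d}t\ge0 .
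\]
So $V_{\omega^i}$ decreases to a pointwise limit $V$. Every limit point $(\omega,\theta)$ of the weights then has $V_\omega=V$. It also has $H_{\omega,\theta}\le0$, so $\pi_\theta$ is admissible with finite cost.

\emph{Step 2: Every limit point solves the HJB equation.} Given a limit point $(\omega,\theta)$, use the compactness of $K$ to choose a subsequence along which
\[
(\omega^i,\theta^i,\omega^{i+1},\theta^{i+1})\to(\omega,\theta,\omega',\theta').
\]
Since $V_{\omega'}=V=V_\omega$, we have $L_c(\omega',\theta)=L_c(\omega,\theta)$. Lemma~\ref{lem.desc} for the critic and (C) give $H_{\omega,\theta}=0$.

This holds at every limit point, and so also at $(\omega',\theta')$. Hence
\[
L_a(\omega',\theta')=0=L_a(\omega,\theta)=L_a(\omega',\theta).
\]
Lemma~\ref{lem.desc} for the actor and (A) show that $\pi_\theta$ is greedy for $V$. Thus, for all $x\in\Omega$ and $u\in U$,
\begin{equation}
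\label{eq.hjb}
H(x,u,\nabla V(x))\ge H(x,\pi_\theta(x),\nabla V(x))=0 .
\end{equation}

\emph{Step 3: The limit is optimal.} By \eqref{eq.hjb} and Lemma~\ref{lem.id}(b), $V^\pi\ge V$ for every admissible $\pi$, with equality for $\pi_\theta$. So every limit point has $V_\omega=V^\star$ and, under uniqueness, $\pi_\theta=\pi^\star$. Each subsequence of the weights has a convergent subsequence, along which the networks converge uniformly by joint continuity. The limit functions are always the same, so the whole sequences converge uniformly.
\end{proof}

\begin{remark}
Step 2 compares two critics that are \emph{equal}, so their gradients are equal too. This is why P1 is not needed. Step 3 replaces both P2 and Dini's theorem, and it also gives $\nabla V_{\omega^i}\to\nabla V^\star$ uniformly. Without uniqueness in \eqref{eq.pistar}, it still shows that every limit policy is optimal.
\end{remark}

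\begin{remark}
The formulas \eqref{eq.warm}--\eqref{eq.actor} enter only through Assumption~\ref{as.opt}, so any updates satisfying it may be used. If an optimizer reaches minima only asymptotically, the proof applies to every run in which the warm-up and the inner loops end.
\end{remark}

\begin{remark}
The losses and tests involve $f$ and $l$ only on $\Omega$. They therefore carry no information about a trajectory once it leaves $\Omega$, which is the reason for the invariance condition. See \cite{leepark,ehring} for the same issue in exact PI.
\end{remark}

\section{Results}
\label{sec.result}

The two examples below concern the hypotheses and are not used in the proof. In both,
\[
\Omega=[0,1],\qquad \dot x=-x-u,\qquad l=3x^2+u^2 .
\]
Since $H(x,u,2x)=(u-x)^2$, Lemma~\ref{lem.id} gives $V^\star(x)=x^2$ and $\pi^\star(x)=x$.

\subsection{Example I: The Assumptions Hold for Gradient Steps}

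Take $U=\mathbb{R}$, $V_\omega(x)=(\omega x)^2$ and $\pi_\theta(x)=\theta x$. Then
\[
H_{\omega,\theta}(x)=g\,x^2,\qquad g=3+\theta^2-2\omega^2(1+\theta).
\]
The actor is admissible exactly when $\theta>-1$. In that case $g=0$ can be solved for $\omega$. The greedy weight is $\theta=\omega^2$, so Assumption~\ref{as.rep} holds.

Start with $\omega^0>0$ and $g\le0$. The set $K=\{g\le0,\ 0\le\omega\le\omega^0\}$ is compact, and on it $\theta>-1$ and $\omega\ge1$. If $g<0$, a critic step lowers $\omega$ and raises $g$ by positive amounts of order $\alpha_\omega|g|$, uniformly on $K$ for small $\alpha_\omega$. If $g=0$, it does nothing. For small $\alpha_\theta$, an actor step moves $\theta$ part of the way to $\omega^2$, which lowers $g$ unless $\theta=\omega^2$. For small fixed rates, therefore, the run stays in $K$, each inner loop ends after one step, and Assumptions~\ref{as.opt} and~\ref{as.bdd} hold.

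\subsection{Example II: Failure Without Compactness}

Take $U=[0,2]$. Every admissible policy has the $C^1$ cost
\[
V^\pi(x)=\int_0^x\frac{3s^2+\pi(s)^2}{s+\pi(s)}\,{\rm d}s,
\]
so the smoothness assumption of \cite{duan} holds. Disregard approximation errors by allowing all continuous actors and all $C^1$ critics satisfying \eqref{eq.sign}. Given continuous functions $\chi_i:\Omega\to[0,1]$, define
\[
k_0\equiv2,\qquad k_{i+1}=\chi_ik_i+(1-\chi_i)\frac{3+k_i^2}{2+2k_i}.
\]
Then $1\le k_{i+1}\le k_i$. Put $\pi_i(x)=k_i(x)x$ and $V_i(x)=2\int_0^x\pi_i(s)\,{\rm d}s$. Each $\pi_i$ is greedy for $V_i$, and
\begin{align*}
H(x,\pi_i,V_i')&=-(k_i-1)(k_i+3)x^2\in[-5,0],\\
H(x,\pi_i,V_{i+1}')&=\chi_i\,H(x,\pi_i,V_i').
\end{align*}
So both tests of Phase 2 are passed, each new actor is an exact minimizer, and each new critic has loss at most $25\,\mathbb{E}[\chi_i^2]$.

Now let $\chi_i(1/2)=1$, with supports shrinking to $\{1/2\}$. The critic losses can be made smaller than any prescribed positive sequence. Where $\chi_i=0$ we have $k_{i+1}-1\le(k_i-1)/4$, so $k_i(x)\to1$ for $x\ne1/2$. By dominated convergence, $V_i\to V^\star$ uniformly. Yet $\pi_i(1/2)=1$ for every $i$, while $\pi^\star(1/2)=1/2$.

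Thus P2 does not follow from the tests, universal approximation and arbitrarily accurate optimization. This sequence is not produced by gradient descent on a fixed network, and we leave open whether boundedness can be dropped in that case.

\section{Conclusion}
\label{sec.conclu}

We have proved that RCTAC converges uniformly to the optimal value function and policy, assuming exact representation, global optimization, bounded weights, an invariant domain and a unique optimal input. Monotonicity gives all limit points the same critic, and one descent inequality, used twice, shows that this critic solves the HJB equation. The first two assumptions are strong idealizations inherited from \cite{duan}, and we have not verified them for the deep networks used in practice.

\end{document}
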